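# Tight Bounds for Estimating Hidden Sums with Nearest-Neighbor Oracles in the Plane

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many calls to a top-$k$ nearest-neighbor oracle does it take to estimate a nonnegative sum over at most $n$ objects hidden in a square? Dalvi, Kumar, Machanavajjhala, and Rastogi weight each sample by the inverse area of a Voronoi cell. If $V$ bounds the relative second moment of a sample, they reach relative error $\epsilon$ with $O(V/\epsilon^2)$ samples, and each sample requires tracing a cell. We show that when $V$ is given, the worst-case number of *calls* is $\Theta(V/\epsilon^2+\log\log n)$. This holds for every $k$, for $V\ge8$ and $\epsilon\le1/200$, and for all $n$ large enough in terms of these. The $\log\log n$ term is necessary even though the oracle reports exact coordinates, and even when the counted objects have almost identical cell areas. For estimating the set size when every cell has at least a constant fraction of the average area, this term is necessary if $k=1$ and disappears if $k\ge2$.

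**Keywords.** Lower bounds, Nearest neighbors, Size estimation, Voronoi cell

## 1. INTRODUCTION

An analyst wants to know how many outlets a chain operates, and the chain's locator shows only the closest one. Another wants the number of vegetarian restaurants in a directory that lists ten results per query. Both have a daily quota of queries, and both would like to know how small a quota will do.

Dalvi et al. [3] gave a general method for such tasks. It queries a random location and divides the value of the nearest object by the area of its Voronoi cell. The cost is a product of two factors. The number of samples is governed by how uneven the cell areas are. The cost of a sample is that of measuring a cell, which takes between 28 and 57 calls on average in their experiments.

It is natural to hope that the second factor is just a constant. Suppose that all cells have the same area, so that one sample gives the answer. If the objects form a square grid, one distance reported by the oracle already indicates their number. We show that this hope is false in general: there are sets with almost equal cells on which the coordinates are of little more use than the comparisons in a binary search. We also show that this search has to be paid for only once.

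### 1.1 Main contributions

Our main contribution is a lower bound of $\Omega(\log\log n)$ calls for every randomized adaptive algorithm, on instances where one exactly weighted sample determines the answer (Theorem 8). For $k=1$ it applies to the set size. For any fixed $k$ it applies to counting the objects that satisfy a predicate. On the same instances, an unbiased estimator that makes $t$ calls has worst-case relative second moment $\Omega(\log n)/2^{O(t)}$. Hence no bounded number of calls per sample matches the Voronoi estimator on all inputs.

Next, we give an algorithm that estimates any nonnegative sum with $O(V/\epsilon^2+\log\log n)$ calls, using only the closest result (Theorem 14). Its cost does not depend on the number of sides or the shapes of the cells. A simple second lower bound shows that the term $V/\epsilon^2$ is also needed.

Finally, we show that a second result per call removes all dependence on $n$ from size estimation, provided that no cell is much smaller than average (Theorem 16).

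These are worst-case results about the number of calls. We have not optimized the constants, and we report no experiments.

### 1.2 Related work

The algorithm EDGECHASE of [3] measures an $s$-sided cell with $O(s\log^2(L/\epsilon))$ calls, where $L$ is the diameter of the bounding box. The closest later work is by Liu et al. [9]. They compute cells exactly, with up to linearly many calls per cell, and they also use top-$k$ cells. We borrow their idea of replacing an exact area by Monte Carlo trials in an enclosing region. Voronoi weights appear in forest sampling as well [7]. We know of no earlier lower bound for estimation in terms of the variance of the Voronoi estimator.

A second line of work recovers the entire hidden set [4, 6, 10]. Black and So [1] determine the worst-case cost of this in every normed space, and in the plane it is $\Theta(n)$. Lower bounds for recovery do not carry over to estimation.

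Doubly logarithmic lower bounds for finding an unknown order of magnitude are known for multiple-access channels [11] and for conditional sampling [2]. The final count in our proof is in the same spirit. The new difficulty is that a call returns real coordinates, and later calls can be aimed at them with unlimited precision. Our algorithm also uses the classical rounding of a convex body by growing a simplex [8], and the fact that a maximum can be found with few unary tests [5].

## 2. THE COST OF AGGREGATE ESTIMATION

### 2.1 Problem definition

Let $D$ be a finite set of objects at distinct points of the unit square $\mathbb B$. Each object $p$ has a value $f(p)\ge0$, and $\mu=f(D)=\sum_p f(p)>0$. Given any point of the plane, the oracle $\Gamma_k$ returns the exact locations and values of the $k$ nearest objects, with ties broken lexicographically. Computation between calls is free.

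Let $\mathrm{vor}(p)$ be the closed Voronoi cell of $p$ in the plane, let $K(p)=\mathrm{vor}(p)\cap\mathbb B$, and let $a(p)$ be the area of $K(p)$. One sample of the estimator of [3] is $Y=f(p)/a(p)$, where $p$ is nearest to a uniform point of $\mathbb B$. Then $E[Y]=\mu$, and we write
$$V(D,f)=\frac{E[Y^2]}{\mu^2}=\frac1{\mu^2}\sum_{p\in D}\frac{f(p)^2}{a(p)}.$$
We call $D$ *$V$-balanced* if $a(p)\ge1/(V|D|)$ for all $p$. This implies $V(D,1)\le V$.

**PROBLEM 1.** *Find the least number of calls to $\Gamma_k$ with which a randomized algorithm can estimate $\mu$ to within $\epsilon\mu$, with probability at least $2/3$, on every instance with $|D|\le n$ and $V(D,f)\le V$.*

**THEOREM 2.** *For $k\ge1$, $V\ge8$, $0<\epsilon\le1/200$, and $n\ge n_0(k,V,\epsilon)$, the answer to Problem 1 is $\Theta(V/\epsilon^2+\log\log n)$, with absolute constants.*

This follows from Theorems 8, 9, and 14.

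### 2.2 Approach

The hard instances arise from one object by repeatedly splitting every object in two. Each split halves the cells and is much smaller than the random displacement that preceded it. If the algorithm has seen an object from only one direction, we can split it and slide the pair so that the visible member takes its place. The algorithm can notice this only by looking at the object again from a suitably different direction. We show that one call can do so for at most 40 of the $\log_2 n$ rounds of splitting.

## 3. LOWER BOUNDS

### 3.1 The instances

Let $N$ be a sufficiently large integer, and put $\gamma=2^{-10N}$ and $\tau_j=\gamma^{2j}$. Implied constants in this section are absolute.

Let $o$ be the center of $\mathbb B$. For $s\in[0,1]$, let $\theta(s)$ be the angle for which the sector of $\mathbb B$ at $o$ between angles $0$ and $\theta(s)$ has area $s$. Then $\theta(s+1/2)=\theta(s)+\pi$ and $\theta'\ge4$.

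A *node* of level $j$ is a dyadic interval $A\subseteq[0,1]$ of length $2^{-j}$, which we identify with its sector. Its midpoint is $s_A$, and its *children* $A^-$ and $A^+$ are its lower and upper halves. The *line of $A$* passes through $o$ at angle $\theta(s_A)$. Let $e_A$ be the unit normal to this line that points to the side of $A^+$. Distinct lines of nodes of level less than $N$ meet at an angle of at least $4\cdot2^{-N}$. A node and a proper descendant have distinct lines, since their midpoints differ by a number in $(0,1/2)$.

Place the root at $c([0,1])=o$. For a node $A$ of level $j$, put
$$c(A^\pm)=c(A)\pm\tau_{j+1}e_A+\xi(A^\pm),$$
where the *jitters* $\xi(A^\pm)$ are independent and uniform in the disc of radius $\gamma\tau_{j+1}$ about $0$. For $1\le J\le N$, let $D_J$ consist of the $2^J$ points $c(I)$ with $I$ of level $J$.

If $x,y\in D_J$ descend from $A^+$ and $A^-$ respectively, and $A$ has level $l$, then
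$$x-y=2\tau_{l+1}\,(e_A+O(\gamma)).\tag{1}$$
This remains true if $x$ and $y$ are moved by $O(\tau_{J+1})$.

For the oracle $\Gamma_k$, give each $x\in D_J$ the value 1, and add $k-1$ *decoys* of value 0 on the segment from $x$ to $o$, at distances $i\tau_{N+1}/k$ from $x$ for $1\le i<k$. Call this instance $D_J^k$. Its sum is $2^J$, and $D_J^1=D_J$.

**LEMMA 3.** *In every outcome of $D_J^k$, each object of value 1 has $a(x)=(1\pm4^{-N})2^{-J}$.*

PROOF. Let $z\in\mathbb B$ be at distance at least $\sqrt\gamma$ from the lines of all nodes of level less than $N$. Let $I$ be the level-$J$ sector containing $z$, and let $x=c(I)$. All objects are within $O(\gamma^2)$ of $o$. So by (1), $z$ is nearer to $x$ than to any other point of $D_J$ or its decoys. The direction from a decoy of $x$ to $x$ is within $O(\gamma)$ of the normal to the root's line that points toward $I$. Hence $z$ is also nearer to $x$ than to these decoys. The excluded points have total area $O(2^N\sqrt\gamma)=O(2^{-4N})$. □

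**LEMMA 4.** *No circle passes within $3\tau_{J+1}$ of five points of $D_J$.*

PROOF. Among five leaves of a binary tree there are three, $x_1,x_2,x_3$, below one child of their lowest common ancestor, and one, $x_4$, below the other child. Number them so that the lowest common ancestor $A$ of $x_1,x_2$ is a proper descendant of the lowest common ancestor $A'$ of $x_2,x_3$.

Move the four points onto the circle and view them as complex numbers. The cross-ratio
$$\frac{(x_1-x_2)(x_3-x_4)}{(x_3-x_2)(x_1-x_4)}$$
is then real. By (1), $x_3-x_4$ and $x_1-x_4$ have the same direction up to $O(\gamma)$. So, by (1) again, the lines of $A$ and $A'$ are parallel up to $O(\gamma)$, a contradiction. □

### 3.2 Comparing consecutive levels

Fix a deterministic algorithm that makes $t\le N$ calls to $\Gamma_1$. Let $q_i$ be its $i$th query and $h_i$ the list of its first $i$ answers. Let $P_J^i$ be the law of $h_i$ on $D_J$, and let TV denote total variation distance. An object is *revealed* by the first call that returns it. The *disc* of a call is the closed disc centered at the query with the answer on its boundary.

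Fix $J$ and write $\tau=\tau_{J+1}$. A run on $D_J$ is *clear* if, for every call $i$ and every object $y$ not revealed before it, $|q_i-y|$ differs by more than $4\tau$ both from $0$ and from $\mathrm{dist}(q_i,D_J\setminus\{y\})$.

**LEMMA 5.** *The run is clear with probability $1-O(t2^N\gamma)$.*

PROOF. Fix $i$ and the node of $y$, and condition on all jitters except that of $y$. Then $y$ is uniform in a disc of radius $\tau/\gamma$. If $y$ is not revealed before call $i$, then $q_i$ is the $i$th query of the run on $D_J\setminus\{y\}$, which does not depend on $y$. A violation therefore puts $y$ in a fixed disc of radius $4\tau$ or a fixed annulus of width at most $8\tau$. This has probability $O(\gamma)$. Now take a union bound. □

Let $J<N$, and put $v_I^\pm=c(I^\pm)-c(I)$ for nodes $I$ of level $J$. Suppose that $x=c(I)$ is revealed by the query $q$. Let $\sigma_I$ be a sign maximizing $(q-x)\cdot v_I^{\sigma_I}$. The *sibling* of $x$ is the point
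$$x^*=x+v_I^{-\sigma_I}-v_I^{\sigma_I}.$$
Thus $\tau\le|x^*-x|\le3\tau$ and $(q-x)\cdot(x^*-x)\le0$. In particular, $x^*$ lies outside the disc of the call that revealed $x$. We say that call $i$ has a *conflict* if its disc contains the sibling of an object revealed by one of the first $i$ calls.

**LEMMA 6.** *With the probability taken over runs on $D_J$,*
$$\mathrm{TV}(P_J^t,P_{J+1}^t)\le\Pr[\text{the run is clear and has a conflict}]+O(t2^N\gamma).$$

PROOF. Condition on all jitters except those of level $J$. The vectors $v_I^\pm$ are now fixed, and the vector $\mathbf x=(x_I)$ of level-$J$ positions is uniform on a product $\Omega$ of discs of radius $\tau/\gamma$. Let $G\subseteq\Omega$ be the set on which the run is clear, there is no conflict, and each $x_I$ is more than $2\tau$ from the boundary of its disc. The last condition fails with probability $O(2^N\gamma)$.

Define $\Phi:G\to\Omega$ by replacing each revealed $x_I$ with $x_I-v_I^{\sigma_I}$ and leaving the other coordinates unchanged. The set $D_{J+1}$ built from $\Phi(\mathbf x)$ consists of the revealed objects, their siblings, and two points within $2\tau$ of each unrevealed object.

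Consider the disc of call $i$. Objects not revealed by the first $i$ calls are more than $4\tau$ outside it, so the points that replace them are outside it. The siblings of the other objects are outside it because there is no conflict. Hence the disc contains the same objects in both instances. By induction on $i$, the two runs have the same answers.

The map $\Phi$ is injective, because the run on the new instance shows which children are returned, and this determines the translation applied. It is also a translation on each of finitely many measurable pieces, so it preserves measure. Hence, for every set $H$ of answer lists, $P_{J+1}^t(H)\ge P_J^t(H)-\Pr[\mathbf x\notin G]$ under the conditioning. Average over the conditioning and apply Lemma 5. □

The next lemma is the core of the proof. The set it provides does not depend on $J$.

**LEMMA 7.** *To each answer list $h$ one can assign a set $\Lambda(h)$ of at most 40 integers with the following property. For every $J<N$, if a clear run on $D_J$ has a conflict at call $i$, then $J\in\Lambda(h_{i-1})$.*

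PROOF. Let $x^*$ lie in the disc of call $i$, and write $q'=q_i$. This query is determined by $h_{i-1}$.

*The object.* Call $i$ does not reveal $x$, since $x^*$ avoids the disc of the revealing call. So $x$ appears in $h_{i-1}$. It lies within $3\tau$ of the boundary of the disc, and so does every object at least as near to $q'$. By Lemma 4, $x$ is one of the four objects of $h_{i-1}$ nearest to $q'$. It suffices to list ten possible values of $J$ for each choice of $x$.

*The scale.* Let $q$ be the query that revealed $x$. Clearness gives $|q-x|>4\tau$. Since $|q'-x^*|\le|q'-x|$, we also have $|q'-x|\ge\tau/2$. Let $u,u'$ be the unit vectors from $x$ toward $q,q'$, and let $r=\min(|q-x|,|q'-x|)$. Let $j\ge0$ be the least integer with $\tau_{j+1}\le\gamma r$. All of these are determined by $h_{i-1}$ and $x$. As $r\ge\tau/2$, we have $j\le J+1$. We list the values $j-1$ and $j$, and assume from now on that $J>j$.

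*The directions.* Let $A_j\supset\dots\supset A_J=I$ be the nodes on the path to $x$, with $A_{l+1}=A_l^{\sigma_l}$. For $j\le l<J$, take an object $y$ below the other child of $A_l$. It is not in the interior of the disc of call $i$, so $|q'-y|\ge|q'-x|-3\tau$. Squaring gives
$$u'\cdot(y-x)\le\frac{|y-x|^2}{2r}+3\tau=O(\gamma\tau_{l+1}).$$
The same bound holds for $u$, since $|q-y|\ge|q-x|$. By (1), for an absolute constant $C$,
$$\sigma_l\,u\cdot e_{A_l}\ge-C\gamma,\qquad\sigma_l\,u'\cdot e_{A_l}\ge-C\gamma\qquad(j\le l<J).\tag{2}$$
Next, $x^*-x=-2\tau\sigma_I(e_I+O(\gamma))$ and $u\cdot(x^*-x)\le0\le u'\cdot(x^*-x)$. Therefore
$$\sigma_I\,u\cdot e_I\ge-C\gamma,\qquad-\sigma_I\,u'\cdot e_I\ge-C\gamma.\tag{3}$$

The lines of $A_j,\dots,A_J$ are distinct. Among all the lines bounding level-$N$ sectors, at most one has a unit normal $e$ with $|u\cdot e|\le C\gamma$. If there is none, consider the level-$N$ sector in direction $u$. Otherwise consider the two that border this line next to the direction $u$. One of the sectors considered, say $S$, lies on side $\sigma_l$ of the line of each $A_l$ with $j\le l<J$, and on side $\sigma_I$ of the line of $I$.

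In the same way, $u'$ yields at most two candidates for a sector $S'$. By (2) and (3), $S'$ lies on the same side as $S$ for $j\le l<J$, and on the opposite side for $I$. There are at most four possible pairs $(S,S')$.

*The path.* The *walk* of a level-$N$ sector from a node repeatedly moves to the child on the sector's side of the current line. The walks of $S$ and $S'$ from $A_j$ agree until they reach $I$, and then they part. So $S$, $S'$, and $A_j$ determine $J$.

If $S\not\subseteq A$, then the walk of $S$ from $A$ always turns the same way. Indeed, suppose that its first step is to $A^+$, and let $b$ be the upper endpoint of $A$. Then $S\subseteq[b,s_A+1/2]$ modulo 1. This interval lies in $[s,s+1/2]$ for every $s\in A^+$, so all later steps have sign $+$. The other case is symmetric.

Our two walks take the same first step and later part. Hence $A_j$ contains $S$ or $S'$, which leaves two choices of $A_j$ for each pair. This gives at most eight further values of $J$. □

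### 3.3 Summing over the levels

**THEOREM 8.** *Let $k\ge1$ and let $N$ be sufficiently large. Consider a randomized algorithm that makes at most $t$ calls to $\Gamma_k$ and outputs $Z$. On the outcomes of $D_1^k,\dots,D_N^k$:*

*(a) If $|Z-\mu|\le\mu/4$ with probability at least $2/3$ on each outcome, then $42^t\ge(N-1)/3$.*

*(b) If $E[Z]=\mu$ and $E[Z^2]\le R\mu^2$ on each outcome, then $R\ge(N-1)/(10\cdot42^t)$.*

*These instances have at most $k2^N$ objects, values in $\{0,1\}$, and $V(D,f)\le1+2\cdot4^{-N}$. For $k=1$, all values are 1.*

PROOF. The description of the instances follows from Lemma 3. We may assume $t\le N$.

First consider a deterministic algorithm using $\Gamma_1$, and put $W_i=1+\sum_{J=1}^{N-1}\mathrm{TV}(P_J^i,P_{J+1}^i)$. Let $p_J$ be the densities of the laws $P_J^i$ with respect to their sum. Since $\max_Jp_J\le p_1+\sum_J(p_{J+1}-p_J)^+$,
$$\sum_JP_J^i[J\in\Lambda(h_i)]\le40\int\max_Jp_J\le40W_i.$$
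Apply Lemmas 6 and 7 to the first $i$ calls and sum over $J$. The error terms total less than 1, so $W_i\le2+40\sum_{l<i}W_l$. As $W_0=1$, induction gives $W_t\le42^t$.

An algorithm for $\Gamma_k$ on $D_J^k$ can be simulated with $\Gamma_1$ on $D_J$. Forward each query, and answer with the $k$ nearest among the revealed objects and their decoys. The decoys are computable from the location of their object. On a clear run these answers are correct: the nearest object of $D_J$ and its decoys are $k$ points, all nearer than any unrevealed object or its decoys.

Let $Q_J$ be the law of $Z$ on $D_J^k$. By Lemma 5, the simulation errors total less than 1, so
$$\sum_{J=1}^{N-1}\mathrm{TV}(Q_J,Q_{J+1})\le42^t.$$
Averaging over the coins extends this to randomized algorithms.

In case (a), the acceptable outputs for $2^J$ and $2^{J+1}$ are disjoint, so each term is at least $1/3$. In case (b), Cauchy–Schwarz gives
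$$2^J=\int z\,d(Q_{J+1}-Q_J)\le\sqrt{5R\,4^J}\,\sqrt{2\,\mathrm{TV}(Q_J,Q_{J+1})},$$
so each term is at least $1/(10R)$. □

Taking $N=\lfloor\log_2(n/k)\rfloor$ in (a) gives $t=\Omega(\log\log n)$ for large $n\ge k^2$.

### 3.4 The dependence on $V$ and $\epsilon$

The other term comes from a standard reduction from estimating the bias of a coin.

**THEOREM 9.** *For $k\ge1$, $V\ge8$, $0<\epsilon\le1/200$, and $n\ge n_0(k,V,\epsilon)$, estimating $|D|$ to relative error $\epsilon$ with probability $2/3$ takes $\Omega(V/\epsilon^2)$ calls to $\Gamma_k$, even on $V$-balanced sets of size at most $n$.*

PROOF. Let $h=\lfloor\sqrt{V/2}\rfloor\ge2$. Cut $\mathbb B$ into many equal square blocks, and cut each block into nine tiles of side $\lambda$. Fill each tile with a cell-centered grid of spacing $s$, except that the central tile of a *dense* block has spacing $s/h$. Every cell contains a disc of radius $s/(2h)$ and $|D|\ge s^{-2}$, so $D$ is $V$-balanced.

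Choose $\lambda/s$ so large that every open disc of radius $\lambda/2$ in $\mathbb B$ contains $k$ objects. If $p$ is in a central tile and $q$ is outside its block, then the disc centered at $q$ through $p$ contains such a disc, and $p$ is not returned. So the answer to a call depends on the type of at most one block.

Make the blocks dense independently, with probability either $\rho=1/(2h^2)$ or $(1+200\epsilon)\rho$. If a fraction $\phi$ is dense, then $|D|=s^{-2}(1+\phi(h^2-1)/9)$. The two expected sizes thus differ by a factor of at least $1+8\epsilon$. With enough blocks the sizes are concentrated, and the algorithm distinguishes the two cases with constant advantage. Each inspected block contributes Kullback–Leibler divergence $O(\rho\epsilon^2)=O(\epsilon^2/V)$. The chain rule and Pinsker's inequality finish the proof. □

## 4. A MATCHING ALGORITHM

### 4.1 Primitives

One call to $\Gamma_1$ decides whether a given point lies in $K(p)$. For $q\in K(p)\setminus\{p\}$, let $u_q$ be the vector of length $1/|q-p|$ obtained by turning $q-p$ counterclockwise through a right angle and rescaling. The triangle $(p,q,q+\beta u_q)$ has area $\beta/2$. Put
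$$b(q)=\max\{\beta:q+\beta u_q\in K(p)\}.$$
One call compares $b(q)$ with any given positive number.

**LEMMA 10.** *We have $b(q)\le2a(p)$. For uniform $q\in K(p)$ and $\delta>0$, $\Pr[b(q)<\delta a(p)]\le8\sqrt\delta$. In particular, $E[\log^+(a(p)/b(q))]=O(1)$.*

PROOF. The first claim is convexity. Let $K(p)$ have area $a$ and diameter $\Delta$. It lies in a strip of width $2a/\Delta$, so $\Pr[|q-p|<\sqrt\delta\Delta]\le4\sqrt\delta$. Its perimeter is at most $\pi\Delta$, so $q$ is within $\sqrt\delta a/\Delta$ of its boundary with probability at most $\pi\sqrt\delta$. Finally, $b(q)\ge|q-p|\cdot\mathrm{dist}(q,\partial K(p))$. □

**LEMMA 11.** *Given a triangle $T\subseteq K(p)$, 63 calls suffice to find either a triangle in $K(p)$ with at least twice the area, or an ellipse containing $K(p)$ with at most 250 times the area.*

PROOF. Use affine coordinates in which $T$ is equilateral and its incircle is the unit circle. Test 63 equally spaced points on the circle of radius 10.

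If a test point $z$ is in $K(p)$, some outer unit normal $\nu$ of $T$ has $\nu\cdot z\le-5$. The corresponding side and $z$ span a triangle of height at least 6, while $T$ has height 3.

Otherwise $K(p)$ lies in the disc of radius 20, whose area is less than $250\,\mathrm{area}(T)$. Indeed, if $K(p)$ contained a point $x$ with $|x|=20$, it would contain the disc of radius $1/2$ about $x/2$, and hence a test point. □

The last primitive is a form of the result of Gao et al. [5]. We include a proof.

**LEMMA 12.** *The maximum $x_{\max}$ of nonnegative integers $x_1,\dots,x_m$ can be found with $O(m+\log(2+x_{\max}))$ tests of the form "$x_i\ge j$?".*

PROOF. One scan finds the least $\ell$ with $x_{\max}<2^\ell$, using $O(m+\ell)$ tests. We then work in rounds. We keep a dyadic interval $H$ of integers containing $x_{\max}$, and a list of indices containing a maximizer. We stop when $H$ is a singleton.

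A round builds a stack of indices. Each carries an interval that contains its value and is one half of the interval below it, with $H$ at the base. For each listed $i$, first pop and discard entries while $x_i$ is above the top interval. Then discard $i$ if $x_i$ is below the top interval or that interval is a singleton. Otherwise push $i$ with the half containing $x_i$. After this scan, for each $i$ still on the stack, again pop entries while $x_i$ is above the top interval.

Some maximizer survives, and no survivor is above the top interval. So this interval contains $x_{\max}$, and it becomes the new $H$. If $j$ indices survive, $H$ has been halved $j$ times. A round costs $O(1)$ tests per listed index, so the total is $O(m+\ell)$. □

### 4.2 Sampling with a hint

Algorithm 1 takes a guess $\hat\mu$ of $\mu$. It begins with the area at which the sample would equal $\hat\mu$, and it abandons much larger cells at random.

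**Algorithm 1** HINTEDSAMPLE$(\hat\mu)$

1. Pick $q$ uniformly in $\mathbb B$ and let $p=\Gamma_1(q)$. If $f(p)=0$, return 0.
2. Set $A=f(p)/\hat\mu$ and pick $U$ uniformly in $(0,1]$.
3. Starting from $\beta=2A$, halve $\beta$ until $q+\beta u_q\in K(p)$. Let $T$ be the triangle $(p,q,q+\beta u_q)$.
4. Apply Lemma 11 repeatedly, updating $T$, until it yields an ellipse $\mathcal E$. If $\mathrm{area}(T)$ ever exceeds $A/U$, return 0.
5. Draw uniform points from $\mathcal E$ until one lies in $K(p)$. Let $G$ be the number drawn.
6. Return $Z=f(p)\cdot\max(1,\mathrm{area}(T)/A)\cdot G/\mathrm{area}(\mathcal E)$.

**LEMMA 13.** *$E[Z]=\mu$ and $E[Z^2]\le2E[Y^2]+2\mu\hat\mu$. The expected number of calls is $O(1+\mu/\hat\mu)$.*

PROOF. Fix $q$ with $f(p)>0$ and $b(q)>0$, and write $a=a(p)$. Let $T$ and $\mathcal E$ be the results of Step 4 when run without the cutoff. Step 5 is reached with probability $\rho=\min(1,A/\mathrm{area}(T))$, and $1/\rho\le1+a/A$. The variable $G$ is geometric with mean $\mathrm{area}(\mathcal E)/a\le250$. Hence
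$$E[Z\mid q]=Y,\qquad E[Z^2\mid q]\le2Y^2/\rho\le2Y^2+2Y\hat\mu.$$
The first triangle has area at least $\min(A,b(q)/4)$, and $A/a=Y/\hat\mu$. So Steps 3 and 4 make
$$O\big(1+\log^+(Y/\hat\mu)+\log^+(a/b(q))+\log(1/U)\big)\tag{4}$$
calls. Take expectations, using Lemma 10 and $\log^+x=O(x)$. □

### 4.3 Finding the hint

**THEOREM 14.** *Given $V\ge V(D,f)$, $n\ge\max(|D|,4)$, and $0<\epsilon<1$, one can estimate $\mu$ to within $\epsilon\mu$, with probability at least $2/3$, using $O(V/\epsilon^2+\log\log n)$ calls to $\Gamma_1$.*

PROOF. Query $m=\lceil20V\rceil$ uniform points $q_i$, with nearest objects $p_i$. Put $Y_i=f(p_i)/a(p_i)$ and $X_i=f(p_i)/b(q_i)$, with maxima $Y_{\max}$ and $X_{\max}$. Let $\kappa=(800m)^2$. Each of the following fails with probability at most $0.01$.

- $Y_{\max}\ge\mu/2$, since the Paley–Zygmund inequality gives $\Pr[Y\ge\mu/2]\ge1/(4V)$.
- $Y_{\max}\le100m\mu$, by Markov's inequality.
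- $b(q_i)\ge a(p_i)/\kappa$ for all $i$, by Lemma 10.
- $a(p_i)\ge1/(100mn)$ for all $i$, since smaller cells have total area at most $1/(100m)$.

Assume all four. Then $Y_{\max}/2\le X_{\max}\le\kappa Y_{\max}$.

*Search.* Let $F=\max_if(p_i)$, and let $x_i$ be the number of integers $j\ge1$ with $X_i>2^jF$. One call tests whether $x_i\ge j$, and $x_{\max}=O(\log(mn))$. Lemma 12 finds $x_{\max}$ with $O(m+\log\log n)$ calls. Since $X_{\max}\ge F/2$, the number $2^{x_{\max}}F$ is within a factor 2 of $X_{\max}$. Set $\hat\mu=2^{x_{\max}}F/(2\kappa)$, which lies in $[Y_{\max}/(8\kappa),Y_{\max}]$.

*Correction.* For each $i$ with $f(p_i)>0$ in turn, run Steps 2–4 of Algorithm 1 on $q_i$ with $U=1$. If the cutoff is exceeded, then $Y_i<\hat\mu$. Otherwise raise $\hat\mu$ to $f(p_i)/\mathrm{area}(T)$, which lies in $[Y_i,250Y_i]$. At the end, $Y_{\max}\le\hat\mu\le250Y_{\max}$.

In (4), the term $\log^+(Y_i/\hat\mu)$ is at most the increase in $\log\hat\mu$ at that step. These terms therefore sum to $O(\log m)$. The other terms sum to $O(m)$ in expectation.

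*Averaging.* Now $\mu/2\le\hat\mu=O(V\mu)$. By Lemma 13, a run of Algorithm 1 is unbiased, has second moment $O(V\mu^2)$, and makes $O(1)$ calls in expectation. By Chebyshev's inequality, the mean of $O(V/\epsilon^2)$ fresh runs is accurate with probability at least $0.9$.

Finally, stop the algorithm at a large constant multiple of the claimed budget. By Markov's inequality this adds at most $0.1$ to the failure probability. □

## 5. EXTENSION TO TWO RESULTS PER CALL

For $k\ge2$, Theorem 8 relies on decoys that are not counted. We now show that some such device is necessary. In this section $D$ is $V$-balanced, $n=|D|\ge2$, and $\ell(x,y)$ denotes the bisector of $x$ and $y$.

**LEMMA 15.** *There are $c,C>0$, depending only on $V$, with the following property. Let $q$ be uniform in $\mathbb B$, let $p$ and $y$ be its nearest and second nearest objects, and let $L=|q-p|$. Put $p'=\Gamma_1(p+2(q-p))$ and $y'=\Gamma_1(p-c(q-p))$. With probability at least $1/C$, one of*
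$$L^2,\qquad L\cdot\mathrm{dist}(q,\ell(p,y)),\qquad L\cdot\mathrm{dist}(q,\ell(y,y')),\qquad L\,|p-p'|$$
*is defined and lies within a factor $C$ of $1/n$.*

PROOF. We choose constants in this order: $\delta$ small, $c$ small, $M$ large, and $\alpha_0$ small. Implied constants depend only on $V$ and $\delta$. Put $w=1/(nL)$, and call $q$ *regular* if:

- (R1) $a(p)\le2/n$ and $\mathrm{dist}(q,\partial\mathbb B)\ge\delta$.
- (R2) $p+(1+\delta)(q-p)\in\mathrm{vor}(p)$.
- (R3) The disc of radius $\delta w$ about $q$ lies in the region of $\mathbb B$ where $p$ is nearest and $y$ is second nearest.

At least $n/2$ cells have area at most $2/n$, and their total area is at least $1/(2V)$. The boundary condition excludes area at most $4\delta$, and (R2) excludes at most $2\delta$.

The regions in (R3) are convex. At most $6n$ have positive area, since the cells of $p$ and $y$ must then share an edge. As in Lemma 10, $L\ge\sqrt\delta\,\mathrm{diam}\,K(p)$ outside a set of area $4\sqrt\delta$. Outside that set, the perimeter bound shows that (R3) excludes area at most $\pi\sqrt\delta/n$ from each region. So for small $\delta$, the regular points have area at least $1/(4V)$.

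We will use the following fact three times.

(∗) *Let $x$ be an object, let $z\in\mathrm{vor}(x)$, and let $0\le\vartheta\le1/(1+\delta)$. If $x'$ is the nearest object to a point within $\rho$ of $x+\vartheta(z-x)$, then $|x'-x|=O(\rho)$.*

Indeed, $v=x'-x$ satisfies $|v|^2\le2\vartheta(z-x)\cdot v+2\rho|v|\le\vartheta|v|^2+2\rho|v|$.

Fix a regular $q$ and put $\alpha=w/L=1/(nL^2)$. By (R1) and (R3), $\pi\delta^2w^2\le2/n$, so $\alpha=O(1)$. If $\alpha\ge\alpha_0$, the first candidate works. Assume $\alpha<\alpha_0$, so that $w<\sqrt{\alpha_0}$. Take coordinates with $p=(0,0)$ and $q=(0,L)$, and put
$$g(x)=|q-x|^2-L^2=|x|^2-2Lx_2.$$

The points $(\pm5w,L)$ lie in $\mathbb B$. They are outside $\mathrm{vor}(p)$, since $5wL/2>2/n$. Their nearest objects $z^\pm$ therefore satisfy $0\le g(z^\pm)<\pm10wz_1^\pm$. Also $|z^\pm|=O(w)$, by (R2) and (∗). It follows that $|z_2^\pm|=O(\alpha|z^\pm|)$ and $\pm z_1^\pm\ge|z^\pm|/2$.

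The distance from $q$ to $\ell(p,y)$ is $g(y)/(2|y|)$, which is at least $\delta w$ by (R3). If it is at most $Mw$, the second candidate works. Otherwise put $\zeta=\min|z^\pm|$. From $2Mw|y|<g(y)\le\min g(z^\pm)\le10w\zeta$ we obtain
$$|y|\le5\zeta/M,\qquad M\alpha|y|/2\le-y_2\le5\alpha\zeta.\tag{5}$$

Now let $y+v\in\mathrm{vor}(y)$. By (5), the constraints $2v\cdot(z^\pm-y)\le|z^\pm-y|^2$ give $|v_1|=O(w+\alpha|v_2|)$. The constraint from $p$ is $-2v\cdot y\le|y|^2$, and with (5) it gives $v_2\le O(L/M)$. So the part of $\mathrm{vor}(y)$ with $v_2\ge-2cL$ has area $O(c+1/M)/n<1/(Vn)$. By balance and convexity, $\mathrm{vor}(y)$ contains a point $y+v$ with $v=(O(w),-2cL)$. The query $q^-=(0,-cL)$, whose answer is $y'$, is within $O(w)$ of $y+v/2$.

*Case 1: $y'\ne y$.* By (∗), $|y'-y|=O(w)$, so $\ell(y,y')$ passes within $O(w)$ of the origin. It also meets the segment from $y+v/2$ to $q^-$. Hence it passes within $O(w/c)$ of $q$. By (5), $y$ is nearer to $q^-$ than $p$ is, so $y'\ne p$. Then (R3) keeps $\ell(y,y')$ at distance at least $\delta w$ from $q$. The third candidate works.

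*Case 2: $y'=y$.* Let $x$ be an object other than $p$ and $y$. The half-plane in which $y$ is at least as near as $x$ contains $q^-$ and the disc of (R3). By convexity it contains the disc of radius $\eta w$ about the origin, where $\eta=c\delta/(1+c)$. It does not contain $x$, so $|x|>\eta w$.

For $L/4\le h\le L/2$, let $(\phi(h),h)$ be the rightmost point of $\mathrm{vor}(p)$ at height $h$. Then $\phi(h)\ge\delta w/4$ by (R3), and $\phi(h)=O(w)$ because of $z^+$. By (5), points with first coordinate $O(w)$ and height in $[L/4,L]$ are strictly nearer to $p$ than to $y$. So $(\phi(h),h)$ lies on $\ell(p,x)$ for some object $x\ne p,y$.

Consider $\tilde q=(\phi(h)-s,h)$ with $0<s<\eta w/4$. It lies in $\mathrm{vor}(p)$. It also lies in $\mathbb B$, since $(0,h)$ is at least $\delta/4$ from $\partial\mathbb B$. We have $2\tilde q\cdot x\ge|x|^2-2s|x|>|x|^2/2$, so $2\tilde q\notin\mathrm{vor}(p)$. The object nearest to $2\tilde q$ is thus neither $p$ nor $y$. Its distance from $p$ exceeds $\eta w$, and is $O(w)$ by (∗). So the fourth candidate works when the random point is $\tilde q$. These points $\tilde q$ fill an area $\eta/(16n)$ of $K(p)$.

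To finish, either some candidate works on a set of regular points of area $1/(8V)$, or Case 2 occurs on a set of that area. In the latter event it occurs in at least $n/(16V)$ cells, by (R1). The fourth candidate then works on an area of at least $\eta/(256V)$. □

**THEOREM 16.** *For $k\ge2$ and given $V$, the size of a $V$-balanced set can be estimated to relative error $\epsilon$, with probability at least $2/3$, using $O(V/\epsilon^2)+C_V$ calls to $\Gamma_k$. Here $C_V$ depends only on $V$.*

PROOF. One call detects the case $n=1$. Otherwise we replace the search step of Theorem 14, which is the only step whose cost depends on $n$. On the events assumed there, $x_{\max}$ is within $O_V(1)$ of $\log_2n$. Repeating Lemma 15 $O_V(1)$ times gives a list that, with probability $0.99$, contains a number within a factor $C$ of $1/n$. For each positive $\beta$ on the list, test every $x_i$ against every integer within $O_V(1)$ of $\log_2(1/\beta)$. This identifies $x_{\max}$. □

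## 6. CONCLUSIONS

We determined the worst-case number of nearest-neighbor calls needed to estimate a nonnegative sum in the plane, in terms of the second moment of the Voronoi estimator. Tracing a cell for each sample can be replaced by one search of length $O(V+\log\log n)$, followed by a constant expected number of calls per sample. The $\log\log n$ term is unavoidable in general, but for the size of a balanced set it vanishes once the oracle returns two results.

Two questions remain. Our hard instances contain objects at distance $2^{-\Theta(\log^2n)}$, and we do not know whether the lower bound holds when all distances are at least $n^{-O(1)}$. We also do not know whether Theorem 16 holds under the weaker assumption $V(D,1)\le V$.
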